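\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\II}{\mathcal I}
\newcommand{\JJ}{\mathcal J}
\newcommand{\KK}{\mathcal K}
\newcommand{\norm}[1]{\Vert #1\Vert}

\title{When Adaptive Testing Makes Joint Maximum Likelihood Inconsistent in Item Factor Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joint maximum likelihood (JML) estimation recovers the loadings of an item factor model when people and items are both numerous, even if many responses are missing completely at random. We show that this guarantee can fail under adaptive testing, however long the test is. We study the multidimensional two-parameter logistic model with a fixed dimension, bounded and nondegenerate parameters, and a Lipschitz ability density. Each of $N\ge Jm^4$ people answers $m$ of $J$ items. The test opens with a common block of length much larger than $\log m$ and continues by an arbitrary adaptive rule. Up to a vanishing remainder, the exposure-weighted loading error of the constrained JML estimator is at least a constant times the average of $1/(1+m\sigma_j^2)$, where $\sigma_j^2$ is the variance of the linear predictor among the people who receive item $j$. With one factor and an opening block of length proportional to $m$, this is the exact order for every rule, again up to the remainder. In any dimension, matching difficulty to ability makes the estimator inconsistent if the opening block is a fixed fraction, at most one half, of the test, or if the two halves of the test use separate item pools. We also study an adjusted joint likelihood that involves neither a prior nor an integral. With a proportional opening block and an overlap condition, it is consistent, including on designs where the unadjusted estimator is not.
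\end{abstract}

\section{Introduction}

Item factor analysis (IFA) explains categorical responses by a small number of latent factors, and the estimated loadings are the basis for interpreting those factors. Joint maximum likelihood (JML) estimation fits an IFA model by optimizing over the person and item parameters together. It needs no ability distribution and no numerical integration. Its classical weakness is the incidental parameter problem \citep{ns}, which is usually regarded as a problem of short tests \citep{hab}.

\citet{clz} made this view precise for exploratory IFA. They introduced a constrained JML estimator (CJMLE) and proved that it recovers the loadings, up to a rotation, when the numbers of people and items both diverge. Their theory allows most responses to be missing completely at random, and they anticipated an extension to data missing at random. Later work has supplied sharper rates and inference \citep{clz2,wang,cx1}, model selection \citep{cl}, and further theory for missing data \citep{hg}. To our knowledge, none of these results covers item selection that depends on earlier responses.

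Such selection is a principal source of large, sparse response matrices. In computerized adaptive testing (CAT), each person receives items whose difficulty matches a provisional ability estimate. The unadministered responses are missing at random in the sense of \citet{rubin}, and the selection rule drops out of the likelihood \citep{mw}. One would therefore expect JML to be suitable for recalibrating an item bank from long adaptive tests.

In this paper, we show that this expectation is incorrect, and we identify the quantity that decides the matter. Let $m$ be the test length and $\sigma_j^2$ the variance of the linear predictor among the people who receive item $j$. Let $\Lambda$ be the exposure-weighted average of $1/(1+m\sigma_j^2)$. We work with the logistic link, a large sample, and a test that opens with a common block of items, under conditions A1--A3 below. There are three main results.
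\begin{enumerate}
\item For every adaptive rule and every fixed number of factors, the loading error of the CJMLE is at least of order $\Lambda$, up to a vanishing remainder (Theorem~\ref{t:low}). For difficulty-matched tests with stratified pools, $\Lambda$ stays away from zero. In one such design with one factor, the fitted test information asymptotically exceeds the true information by a factor of at least $4/e\approx1.47$, in geometric mean.
\item If the opening block has length proportional to $m$, there is a corresponding upper bound (Theorem~\ref{t:up}). With one factor the bounds match, and the CJMLE is consistent if and only if $\Lambda\to0$.
\item With such an opening block and an overlap condition, subtracting a log-determinant from the joint likelihood restores consistency (Theorem~\ref{t:adj}). There are designs on which the adjusted estimator is consistent and the CJMLE is not, so the failure is not due to a lack of information.
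\end{enumerate}

The mechanism is as follows. The profiled joint log-likelihood behaves like a marginal log-likelihood plus one half of the log-determinant of the test information. Inflating loadings by a factor $1+\epsilon$ increases the second term by order $\epsilon$ per person, and decreases the first by at most order $\epsilon^2m\sigma_j^2$. In a fixed test, $\sigma_j^2$ is of order one and inflation is expensive. An adaptive test gives each item to people of nearly equal ability, so that $m\sigma_j^2$ can remain bounded.

Several ingredients have precedents. The link between joint and marginal likelihoods is Laplace's approximation \citep{tk}, used for latent variable models by \citet{hrv} and discussed in high dimensions by \citet{cl}; see \citet{cx2} for high-dimensional marginal likelihood theory. Our adjustment has the form proposed by \citet{cr}; see also \citet{ab}. It is classical that a design converging to a target accumulates only logarithmic variation around it \citep{lr}. The closest phenomenon we know is in psychophysics, where slopes fitted to one observer's adaptive run are biased upward \citep{kae}. In psychometrics, conditional likelihood is known to need modification under multistage testing \citep{glas,zm}, and \citet{cy2} give asymptotic theory for ability estimation with known items. Our contribution is the analysis of the global JML solution under general adaptive rules, with all item and person parameters unknown.

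Section~\ref{s:main} describes the setting and the properties of the CJMLE. Section~\ref{s:adj} treats the adjusted estimator, and Section~\ref{s:disc} discusses limitations. All proofs are in the supplementary material that follows.

\section{Joint Maximum Likelihood Estimation under Adaptive Testing}\label{s:main}

\subsection{IFA Model and Adaptive Designs}

A bank contains $J$ items. Item $j$ has parameters $\psi_j=(d_j,a_j)$, an intercept and a loading vector in $\mathbb R^K$. Write $\psi=(\psi_1,\dots,\psi_J)$, let $A$ be the loading matrix, and put
$$\eta_j(\psi,x)=d_j+a_j^\top x,\qquad f(u)=e^u/(1+e^u).$$
True item parameters carry a star.

A person has ability $\theta$ with density $g$ and answers $m$ distinct items $j_1,\dots,j_m$. The history after $t$ items is $H_t=(j_1,y_1,\dots,j_t,y_t)$. The first $m_0$ items form a common \emph{routing block}, so $j_t=t$ for $t\le m_0$. For $t>m_0$, the conditional distribution of $j_t$ given $(\theta,H_{t-1})$ depends only on $H_{t-1}$ and is otherwise arbitrary. Responses follow the multidimensional two-parameter logistic model,
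$$P(y_t=1\mid\theta,H_{t-1},j_t)=f(\eta_t^*),\qquad \eta_t^*=\eta_{j_t}(\psi^*,\theta).$$
We observe the histories of $N$ independent people with abilities $\theta_1,\dots,\theta_N$. The estimators below use neither $g$ nor the selection rule. The rule may have been built from an earlier calibration, and it is held fixed when $\psi$ varies.

\subsection{Constrained Joint Maximum Likelihood Estimation}

The log-likelihood and the test information of one person are
\begin{align*}
\ell(\psi,x)&=\sum_{t=1}^m\Big\{y_t\eta_{j_t}(\psi,x)-\log\big(1+e^{\eta_{j_t}(\psi,x)}\big)\Big\},\\
\II(\psi,x)&=\sum_{t=1}^m f'(\eta_{j_t}(\psi,x))\,a_{j_t}a_{j_t}^\top .
\end{align*}
A subscript $i$ refers to person $i$. The CJMLE of \citet{clz} is any global maximizer of $\sum_i\ell_i(\psi,x_i)$ subject to
\begin{equation}\label{e:con}
\norm{\psi_j}\le C,\qquad 1+\norm{x_i}^2\le C^2\qquad\text{for all }i,j.
\end{equation}
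As in that paper, we standardize the solution by an affine change of the latent coordinates. The linear predictors are unchanged, and the person estimates have sample mean zero and sample covariance $I_K$. The result is denoted by $\tilde\psi$, $\tilde A$ and $\tilde\theta_i$.

We let $m\to\infty$, with $K$, $C$ and $g$ fixed. The bank, the rule, $m_0$ and $N$ may depend on $m$. We impose the following conditions.
\begin{enumerate}
\item[A1.] The density $g$ is Lipschitz on $\mathbb R^K$, with mean zero and covariance $I_K$. Its support lies in the interior of a fixed closed ball $\KK$. For some $C_0<C$, we have $1+\norm x^2\le C_0^2$ on $\KK$ and $\norm{\psi_j^*}\le C_0$ for all $j$.
\item[A2.] For some $c_0>0$, we have $\norm{a_j^*}\ge c_0$ for all $j$, and $\sum_{s\le t}a_{j_s}^*a_{j_s}^{*\top}\succeq c_0tI_K$ for $m_0\le t\le m$ on every possible history.
\item[A3.] $m_0/\log m\to\infty$ and $N\ge Jm^4$.
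\end{enumerate}
By A1, the truth lies strictly inside the constraint set. Condition A2 says that each test measures every factor; for $K=1$ it only requires loadings bounded away from zero. Condition A3 allows the routing block to be a vanishing fraction of the test, and it makes sampling error negligible.

Throughout, $c$ and $M$ are positive constants that may change between occurrences. They depend only on $K$, $C$, $g$ and the constants in the conditions being assumed. The remainder in our bounds is
$$r=(\log m/m_0)^{1/4}\to0 .$$

\subsection{Theoretical Properties: Recovery of Loadings}

Let $\pi_j$ be the probability that a person receives item $j$, so that $\sum_j\pi_j=m$. Items with $\pi_j=0$ are omitted from all sums. We measure the loading error by
$$R(\tilde A)=\min_{Q^\top Q=I_K}\ \sum_j\frac{\pi_j}m\norm{a_j^*-Q\tilde a_j}.$$
Weighting by exposure ensures that a lower bound is not driven by items that account for few responses. The average overstatement of test information is
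$$\hat\Gamma=\frac1N\sum_{i=1}^N\log\frac{\det\II_i(\tilde\psi,\tilde\theta_i)}{\det\II_i(\psi^*,\theta_i)}.$$
Let $\Sigma_j$ be the covariance matrix of $\theta$ given that item $j$ is received. Let $\lambda_j$ be its smallest eigenvalue and $\sigma_j^2=a_j^{*\top}\Sigma_ja_j^*$. Define
$$\Lambda=\sum_j\frac{\pi_j}m\,\frac1{1+m\sigma_j^2},\qquad
\bar\Lambda=\sum_j\frac{\pi_j}m\,\frac1{1+m\lambda_j}.$$

\begin{theorem}\label{t:low}
Under A1--A3, for any adaptive rule, the CJMLE satisfies
$$\hat\Gamma\ge c\Lambda-Mr\qquad\text{and}\qquad R(\tilde A)\ge c\Lambda-Mr$$
with probability tending to one.
\end{theorem}

The first inequality gives the direction of the error: the fitted model makes the test look more precise than it is. The person parameters and the probabilities of the observed responses are nevertheless recovered in mean square (Lemma~\ref{l:loc}).

For an upper bound we need a longer routing block.
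\begin{enumerate}
\item[A4.] $m_0\ge\rho m$ for some fixed $\rho>0$.
\end{enumerate}

\begin{theorem}\label{t:up}
Under A1--A4, for any adaptive rule, the CJMLE satisfies $R(\tilde A)\le M(\bar\Lambda+r)$ with probability tending to one. In particular, if $K=1$, then with probability tending to one
$$c\Lambda-Mr\le R(\tilde A)\le M(\Lambda+r),$$
and $R(\tilde A)\to0$ in probability if and only if $\Lambda\to0$.
\end{theorem}

The standard error of measurement is of order $m^{-1/2}$. With one factor, the criterion therefore says that the abilities of the people who receive a typical item must spread over a diverging number of standard errors.

\subsection{Theoretical Properties: Computerized Adaptive Tests}

Call a rule \emph{targeted} if $\E(\eta_t^*)^2\le C_1/t$ for all $t>m_0$ and some constant $C_1$. This is what difficulty matching achieves with an accurately calibrated and sufficiently rich bank. To see this, let $\check\theta_t$ maximize over $\KK$ the likelihood of the first $t$ responses under $\psi^*$, and put $\xi_s=y_s-f(\eta_s^*)$. By A2, this log-likelihood is strongly concave on $\KK$ with modulus $ct$. Hence $\norm{\check\theta_t-\theta}\le Mt^{-1}\norm{\sum_{s\le t}\xi_sa_{j_s}^*}$, and Azuma's inequality gives
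\begin{equation}\label{e:tail}
P(\norm{\check\theta_t-\theta}>u\mid\theta)\le Me^{-ctu^2},\qquad t\ge m_0 .
\end{equation}
Thus any rule with $|\eta_{j_t}(\psi^*,\check\theta_{t-1})|\le Mt^{-1/2}$ is targeted.

\begin{corollary}[Targeted Tests]\label{c:cat}
Assume A1--A3, a targeted rule, and $m_0\le m/2$. The following hold for the CJMLE with probability tending to one.
\begin{enumerate}
\item[(a)] If A4 holds, then $R(\tilde A)\ge c$.
\item[(b)] If the positions $t\le m/2$ and $t>m/2$ use disjoint item pools, then $R(\tilde A)\ge c$.
\item[(c)] If $m_0\ge(\log m)^6$, then $R(\tilde A)\ge c/\log m$.
\end{enumerate}
\end{corollary}

Disjoint pools for successive stages are a feature of stratified CAT \citep{cy1}. Part (c) shows that, even with a single pool, an error of size $\epsilon$ requires a test length exponential in $1/\epsilon$.

Part (b) also bears on the unweighted Frobenius loss of \citet{clz}. Suppose that $m_0=o(m)$ and that exposure control ensures $\pi_j\le Mm/J$ outside the routing block. Then $R(\tilde A)$ is at most a constant times the square root of that loss, plus $o(1)$. So that loss does not tend to zero either.

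For a concrete family, define the \emph{grid design of width $h$}. Cover $\KK$ by a grid of cubes of side $h$. For each position $t>m_0$ and each cube, the bank has one item, whose true linear predictor vanishes at the center of the cube. That item is given at position $t$ when $\check\theta_{t-1}$ lies in the cube. The loadings are arbitrary, subject to A1 and A2.

\begin{corollary}[Size of the Error]\label{c:size}
Assume A1--A3 with $K=1$, equal true loadings, $m_0=o(m)$ and $C\ge2C_0$. For a grid design with $h=o(m^{-1/2})$, the CJMLE satisfies $\exp(\hat\Gamma)\ge4/e-o_P(1)$.
\end{corollary}

\section{Extension: An Adjusted Joint Likelihood}\label{s:adj}

Let $S$ be the sample covariance matrix of $x_1,\dots,x_N$. The adjusted JML estimator (AJMLE) is any global maximizer, subject to \eqref{e:con}, of
\begin{equation}\label{e:adj}
\sum_{i=1}^N\Big[\ell_i(\psi,x_i)-\tfrac12\log\det\{I_K+S\,\II_i(\psi,x_i)\}\Big].
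\end{equation}
It is standardized in the same way as the CJMLE. The factor $S$ makes \eqref{e:adj} invariant under affine changes of the latent coordinates. Evaluating \eqref{e:adj} takes $O(NmK^2+NK^3)$ operations.

We use an overlap condition.
\begin{enumerate}
\item[A5.] For some fixed $\kappa>0$,
$$b:=\frac1m\sum_{t>m_0}P\Big\{\lambda_{\min}\big(\Cov(\check\theta_{t-1}\mid j_t)\big)<\frac\kappa m\Big\}\to0 .$$
\end{enumerate}
This concerns the people who receive a given item at a given position. Their provisional estimates should typically spread over a fixed positive fraction of a standard error.

\begin{theorem}\label{t:adj}
Under A1--A4, the AJMLE satisfies $R(\tilde A)\le M(\bar\Lambda+r)$ with probability tending to one. If A5 also holds, then with probability tending to one
$$R(\tilde A)\le M\sqrt{r+b},$$
so the AJMLE is consistent.
\end{theorem}

\begin{corollary}[Separation of the Two Estimators]\label{c:sep}
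Assume A1--A4 and $m_0\le m/2$, and consider a grid design with $h\to0$, in any fixed dimension $K$. The CJMLE is consistent for the loss $R$ if and only if $mh^2\to\infty$. There is a constant $L_0$ such that the AJMLE is consistent whenever $h\ge L_0m^{-1/2}$.
\end{corollary}

Thus, for $h=Lm^{-1/2}$ with any fixed $L\ge L_0$, the data determine the loadings without knowledge of $g$, and the CJMLE fails to recover them.

\section{Discussion}\label{s:disc}

Adaptive selection can be ignored when the joint likelihood is written down, but it affects whether the maximizer is consistent. What matters is the test length multiplied by the variance of ability among the people who receive an item. Difficulty matching works by making this variance small.

The results have limits. First, the upper bounds require a routing block of proportional length, and tests with no common block are not covered. Second, $\Lambda$ and $\bar\Lambda$ need not be comparable when $K\ge2$, so the criterion for arbitrary rules is exact only for $K=1$. Third, the sample size in A3 and the remainder $r$ have not been optimized. In particular, the bounds do not resolve the value $\Lambda\asymp1/m$ of a fixed test. Finally, the theorems concern global maximizers under the logistic link. The convergence of numerical algorithms for \eqref{e:adj} and its performance at operational test lengths remain to be studied.

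\appendix
\section{Supplementary Material: Proofs}

All statements are for sufficiently large $m$. The symbol $\E$ denotes expectation over one person under the true model, with $\psi$ held fixed, and $\E_N$ denotes the average over the sample. Define
\begin{gather*}
\Delta(\psi,x)^2=\sum_{t=1}^m\{\eta_{j_t}(\psi,x)-\eta_t^*\}^2,\qquad D(\psi)=\E\Delta(\psi,\theta)^2,\\
\JJ(A)=\sum_{t=1}^m f'(\eta_t^*)a_{j_t}a_{j_t}^\top,\qquad
\Gamma(A)=\E\log\frac{\det\JJ(A)}{\det\JJ(A^*)} .
\end{gather*}
We use three elementary facts. The function $\log f'$ is $1$-Lipschitz. The Kullback--Leibler divergence between Bernoulli laws with logits $u,u'$ is at most $(u-u')^2/8$. It is at least $c(u-u')^2$ when $u,u'$ are bounded.

\subsection{Localization}

For a constant $B\ge C$, let
$$\Psi=\Big\{\psi:\ \max_j\norm{\psi_j}\le B,\quad\sum_{j\le m_0}\norm{\psi_j-\psi_j^*}^2\le B\log m\Big\}.$$
By A2 and A3,
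\begin{equation}\label{e:gram}
\sum_{j\le m_0}a_ja_j^\top\succeq\tfrac12c_0m_0I_K\qquad\text{for }\psi\in\Psi .
\end{equation}

\begin{lemma}\label{l:loc}
Assume A1--A3. There is a constant $B$ such that the following holds with probability tending to one. Let $(\psi,x_1,\dots,x_N)$ be any point satisfying \eqref{e:con} and
\begin{equation}\label{e:near}
\E_N\ell_i(\psi,x_i)\ge\E_N\ell_i(\psi^*,\theta_i)-K\log m .
\end{equation}
Then $\E_N\Delta_i(\psi,x_i)^2\le M\log m$. Moreover, the point has a standardized version with $\tilde\psi\in\Psi$, $\max_i\norm{\tilde x_i}\le B$ and $\E_N\norm{\tilde x_i-\theta_i}^2\le Mr^4$.
\end{lemma}

\begin{proof}
Let $u_{it}$ be the fitted minus the true linear predictor of person $i$ at position $t$. For a constant $c_1>0$, the total log-likelihood ratio to the truth is at most $\sum\xi_{it}u_{it}-2c_1\sum u_{it}^2$. For fixed parameters and given the abilities, $u_{it}$ is determined before $y_{it}$ is drawn. Applying Hoeffding's lemma sequentially shows that
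$$\exp\Big\{8c_1\Big(\sum\xi_{it}u_{it}-c_1\sum u_{it}^2\Big)\Big\}$$
has mean at most one. Take a net of mesh $1/m$ in each parameter vector. Its logarithmic size is at most $MN\log m$, and rounding to it changes the sums by $O(N)$. A union bound gives $\sum\xi_{it}u_{it}-c_1\sum u_{it}^2\le MN\log m$ uniformly. With \eqref{e:near}, this proves the first claim.

Let $X$ and $\Theta$ be the column-centered matrices with rows $x_i$ and $\theta_i$. Let $A_0$ and $A_0^*$ be the loadings of the routing block. Centering does not increase the Frobenius norm, so $\norm{XA_0^\top-\Theta A_0^{*\top}}_F^2\le MN\log m$. Multiplication by $A_0^*(A_0^{*\top}A_0^*)^{-1}$ gives
$$\norm{XW-\Theta}_F^2\le MNr^4,\qquad W=A_0^\top A_0^*(A_0^{*\top}A_0^*)^{-1},\qquad\norm W\le M .$$
The sample second moment matrix of $(1,\theta_i)$ is $I_{K+1}+o_P(r^2)$. Hence $W^\top SW=I_K+O(r^2)$. It follows that $S\succeq cI_K$ and that $S^{1/2}W=Q+O(r^2)$ for an orthogonal $Q$.

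Standardize with person matrix $XS^{-1/2}Q$ and loading matrix $AS^{1/2}Q$, absorbing the mean in the intercepts. All parameter vectors are bounded, and $\E_N\norm{\tilde x_i-\theta_i}^2\le Mr^4$. Finally,
$$\sum_{j\le m_0}\norm{\tilde\psi_j-\psi_j^*}^2\le2\E_N\sum_{j\le m_0}\{\eta_j(\tilde\psi,\theta_i)-\eta_j(\psi^*,\theta_i)\}^2\le M(\log m+m_0r^4),$$
and $m_0r^4=\log m$.
\end{proof}

The CJMLE satisfies \eqref{e:near}. So does the AJMLE, because each penalty term in \eqref{e:adj} lies between $0$ and $K\log m$. From now on we fix $B$ and use the standardization in Lemma~\ref{l:loc}. Neither $R$ nor $\hat\Gamma$ depends on this choice.

\subsection{Joint and Marginal Likelihoods}

Fix a smooth convex function $U\ge0$ with bounded second and third derivatives. We require $U=0$ for $\norm x\le B+1$ and $\nabla^2U\succeq cI_K$ for $\norm x\ge B+2$; a suitable radial function has these properties. Put
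$$g_r=g+r,\qquad\gamma=g_re^{-mU}/Z,$$
where $Z$ makes $\gamma$ a density. Then $1\le Z\le1+Mr$ and $g\le Z\gamma$, and $\log g_r$ is $(M/r)$-Lipschitz. Define
$$p_\psi=\int e^{\ell(\psi,x)}\gamma(x)\,dx,\qquad p_\psi^g=\int e^{\ell(\psi,x)}g(x)\,dx,\qquad\KL(\psi)=\E\log\frac{p_{\psi^*}^g}{p_\psi}.$$
Selection probabilities cancel in likelihood ratios. Thus $\KL(\psi)$ is the divergence between the true law of $H_m$ and its law under $(\psi,\gamma)$ with the same rule. In particular, $\KL(\psi)\ge0$ and $\KL(\psi^*)\le\log Z\le Mr$. The divergence between laws of $H_m$ is at most that between laws of $(\theta,H_m)$, so
\begin{equation}\label{e:dp}
\E\log(p_{\psi^*}^g/p_\psi^g)\le D(\psi)/8 .
\end{equation}

\begin{lemma}\label{l:lap}
Assume A1--A3. For $\psi\in\Psi$ and $\norm x\le B$, put
$$F(A)=\tfrac12\log\det\JJ(A)-\log g_r(\theta)-\tfrac K2\log2\pi,\qquad
\varepsilon=r+\frac{\norm{x-\theta}}r+\frac{\Delta(\psi,x)}{\sqrt{m_0}} .$$
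For every $\theta\in\KK$ and every history:
\begin{enumerate}
\item[(a)] $|\log\det\II(\psi,x)-\log\det\JJ(A)|\le M\varepsilon$;
\item[(b)] $\ell(\psi,x)\le\log p_\psi+F(A)+M\varepsilon$;
\item[(c)] if $x$ maximizes $\ell(\psi,\cdot)$ over the ball in \eqref{e:con}, then $\ell(\psi,x)\ge\log p_\psi^g+F(A)-M\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The partial derivatives of $w\mapsto\log\det\sum_te^{w_t}a_{j_t}a_{j_t}^\top$ are nonnegative and sum to $K$. By \eqref{e:gram}, each is at most $M/m_0$ when the $w_t$ are bounded. The gradient therefore has norm at most $M/\sqrt{m_0}$. Now use the Lipschitz property of $\log f'$.

For (b) and (c), write $\II=\II(\psi,x)$ and $u=\II^{1/2}v$, so that $\norm v\le M\norm u/\sqrt{m_0}$. Taylor's theorem gives
\begin{equation}\label{e:tay}
\ell(\psi,x+v)=\ell(\psi,x)+v^\top\nabla\ell(\psi,x)-\tfrac12\norm u^2e^{\zeta},\qquad|\zeta|\le B\norm v .
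\end{equation}
Note also that $1/(r\sqrt{m_0})\le r$.

(b) Restrict the integral defining $p_\psi$ to $\norm v\le1$. Use $g_r(x+v)\ge g_r(x)e^{-M\norm v/r}$, and pair $v$ with $-v$ to remove the linear term in \eqref{e:tay}. This yields
\begin{align*}
\frac{Zp_\psi\sqrt{\det\II}}{e^{\ell(\psi,x)}g_r(x)}
&\ge\int e^{-\norm u^2/2}\big(1-M\norm v\norm u^2-M\norm v/r\big)\,du\\
&\ge(2\pi)^{K/2}(1-Mr).
\end{align*}
The integral may be taken over $\mathbb R^K$ because the bracket is negative for $\norm v>1$. Take logarithms, apply (a), and use $|\log g_r(x)-\log g_r(\theta)|\le M\varepsilon$.

(c) The ball is convex and contains the support of $g$. For $x+v$ in that support, $v$ is bounded and the linear term in \eqref{e:tay} is nonpositive. Hence
$$e^{\ell(\psi,x+v)-\ell(\psi,x)}\le e^{-\norm u^2/2}+M\norm v\norm u^2e^{-c\norm u^2}.$$
Also $g(x+v)\le g_r(x)(1+M\norm v/r)$. Integration gives
$$p_\psi^g\sqrt{\det\II}\le e^{\ell(\psi,x)}g_r(x)(2\pi)^{K/2}(1+Mr),$$
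and we conclude as in (b).
\end{proof}

\begin{proposition}\label{p:var}
Assume A1--A3. Let $\psi$ be nonrandom, with $\max_j\norm{\psi_j}\le C$ and $D(\psi)\le\log m$. With probability tending to one, the CJMLE satisfies $|\hat\Gamma-\Gamma(\tilde A)|\le Mr$ and
\begin{equation}\label{e:var}
\Gamma(\tilde A)-2\KL(\tilde\psi)\ge\Gamma(A)-\tfrac14D(\psi)-Mr,
\end{equation}
and the AJMLE satisfies $\KL(\tilde\psi)\le Mr$.
\end{proposition}

\begin{proof}
We first replace sample averages by expectations. On $\Psi$, the functions $\log p_\psi$, $\log p^g_\psi$ and $\log\det\JJ(A)$ are bounded in absolute value by $Mm$. They are also $Mm$-Lipschitz for the norm $\max_j\norm{\psi_j}$. For $\log p_\psi$, this uses that the posterior mean of $\norm x$ is bounded, which follows from $p_\psi\ge e^{-Mm}$ and the quadratic growth of $U$. A net of $\Psi$ with mesh $m^{-2}$ has logarithmic size at most $MJ\log m$. By Hoeffding's inequality and A3, with probability tending to one, $\E_N$ and $\E$ differ on these functions by at most
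$$Mm\sqrt{J\log m/N}+M/m\le r,$$
uniformly on $\Psi$.

Write $\omega=\E\log p_{\psi^*}^g+\E_NF_i(A^*)$. For either estimator, Lemma~\ref{l:loc} gives $\E_N\varepsilon_i\le Mr$. Lemma~\ref{l:lap}(a) then gives $|\hat\Gamma-\Gamma(\tilde A)|\le Mr$, and Lemma~\ref{l:lap}(b) gives
\begin{equation}\label{e:a}
\E_N\ell_i(\tilde\psi,\tilde\theta_i)\le\omega-\KL(\tilde\psi)+\tfrac12\Gamma(\tilde A)+Mr .
\end{equation}

Now consider the given $\psi$. Since $\theta$ has mean zero and covariance $I_K$, we have $\sum_{j\le m_0}\norm{\psi_j-\psi_j^*}^2\le D(\psi)$, so $\psi\in\Psi$. Let $x_i$ maximize $\ell_i(\psi,\cdot)$ over the ball in \eqref{e:con}. Then $\ell_i(\psi,x_i)\ge\ell_i(\psi,\theta_i)$, and $\E\{\ell(\psi^*,\theta)-\ell(\psi,\theta)\}\le D(\psi)/8$. By Hoeffding's inequality, \eqref{e:near} holds with probability tending to one. Lemma~\ref{l:loc} gives $\E_N\Delta_i(\psi,x_i)^2\le M\log m$. Restricting this to the routing block and using \eqref{e:gram} gives $\E_N\norm{x_i-\theta_i}^2\le Mr^4$. Lemma~\ref{l:lap}(c) and \eqref{e:dp} now yield
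\begin{equation}\label{e:b}
\E_N\ell_i(\psi,x_i)\ge\omega-\tfrac18D(\psi)+\tfrac12\Gamma(A)-Mr .
\end{equation}
For the CJMLE, the left side of \eqref{e:a} is at least that of \eqref{e:b}. This proves \eqref{e:var}.

For the AJMLE, take $\psi=\psi^*$. At both points being compared, $S=I_K+O(r^2)$ and $\II_i\succeq cm_0I_K$. Therefore $\log\det(I_K+S\II_i)=\log\det\II_i+O(r^2)$. By Lemma~\ref{l:lap}(a), the average penalty at the estimator exceeds that at $(\psi^*,x_1,\dots,x_N)$ by $\frac12\Gamma(\tilde A)+O(r)$. This cancels the term $\frac12\Gamma(\tilde A)$ in \eqref{e:a}, and optimality gives $\KL(\tilde\psi)\le Mr$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:low}}

Let $\mu_j$ be the mean of $\theta$ given that item $j$ is received. For a small constant $c_2\in(0,1)$, define
$$\epsilon_j=\frac{c_2}{1+m\sigma_j^2},\qquad a_j=(1+\epsilon_j)a_j^*,\qquad d_j=d_j^*-\epsilon_ja_j^{*\top}\mu_j .$$
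Items with $\pi_j=0$ keep their true values. These parameters satisfy \eqref{e:con} when $c_2$ is small, because $C_0<C$. Moreover,
$$D(\psi)=\sum_j\pi_j\epsilon_j^2\sigma_j^2\le c_2^2\Lambda .$$
The matrix $G=\JJ(A)-\JJ(A^*)$ satisfies $0\preceq G\preceq3\JJ(A^*)$, and $\log(1+u)\ge u/4$ on $[0,3]$. Using $\JJ(A^*)\preceq MmI_K$ and $\norm{a_j^*}\ge c_0$, we obtain
$$\Gamma(A)\ge\tfrac14\E\,\tr\{\JJ(A^*)^{-1}G\}\ge\frac cm\sum_j\pi_j\epsilon_j=c\,c_2\Lambda,$$
where $c$ does not depend on $c_2$. For small $c_2$, \eqref{e:var} and $\KL\ge0$ give $\Gamma(\tilde A)\ge c\Lambda-Mr$. This proves the bound for $\hat\Gamma$.

The function $\Gamma$ is invariant under rotations, and $\JJ(A^*)\succeq cmI_K$ by A2. Concavity of $\log\det$ gives, for every orthogonal $Q$,
$$\Gamma(\tilde A)\le\E\,\tr\big[\JJ(A^*)^{-1}\{\JJ(\tilde AQ^\top)-\JJ(A^*)\}\big]\le\frac Mm\sum_j\pi_j\norm{Q\tilde a_j-a_j^*}.$$
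Hence
\begin{equation}\label{e:GR}
\Gamma(\tilde A)\le MR(\tilde A),
\end{equation}
which completes the proof. \qed

\subsection{From the Marginal Divergence to the Loadings}

The next lemma controls the item errors one position at a time, starting from the routing block.

\begin{lemma}\label{l:id}
Assume A1--A4. For each $\psi\in\Psi$ there is $\psi'$, with $\max_j\norm{\psi_j'-\psi_j}\le Mr^2$, that has the following properties. Put $\delta_j(x)=\eta_j(\psi',x)-\eta_j(\psi^*,x)$ and
$$V_t=\E\norm{a_{j_t}'-a_{j_t}^*}^2,\qquad D_t=\E\,\delta_{j_t}(\theta)^2,\qquad e_t=\E\,\delta_{j_t}(\check\theta_{t-1})^2 .$$
Then
\begin{equation}\label{e:i}
\sum_{t\le m_0}V_t\le\sum_{t\le m_0}D_t\le M\{\KL(\psi)+r\}.
\end{equation}
There are numbers $z_t\ge0$ with $\sum_tz_t\le M\{\KL(\psi)+r\}$ such that, for $t>m_0$,
\begin{align}
D_t&\le2e_t+M(V_t+r)/m,\label{e:ii}\\
e_t&\le z_t+\frac Mm\sum_{m_0<s<t}\Big(e_s+\frac{V_s}m\Big).\label{e:iii}
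\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: posterior moments.} For $t\ge m_0$, let $\ell_{[t]}$ be the log-likelihood of the first $t$ responses, and set $L_t^\psi=\ell_{[t]}(\psi,\cdot)-mU$. By \eqref{e:gram} and A4,
$$cmI_K\preceq-\nabla^2L_t^\psi\preceq MmI_K\quad\text{on }\mathbb R^K,$$
and the third derivatives are $O(m)$. The maximizer $x_t^\psi$ is bounded.

Under $(\psi,\gamma)$, the posterior density given $H_t$, or given $(H_t,j_{t+1})$, is proportional to $\exp(L_t^\psi)g_r$. Denote its expectation by $\langle\cdot\rangle$. Relative to its value at $x_t^\psi$, its logarithm at $x_t^\psi+v$ lies between $-Mm\norm v^2-M\sqrt m\norm v$ and $-cm\norm v^2+M\sqrt m\norm v$. Thus
\begin{equation}\label{e:mom}
\langle\norm{x-x_t^\psi}^k\rangle\le Mm^{-k/2},\qquad k=1,2,3 .
\end{equation}
Integration by parts gives $\langle\nabla L_t^\psi\rangle=-\langle\nabla\log g_r\rangle=O(1/r)$. Expanding the gradient about $x_t^\psi$ and using \eqref{e:mom}, we get
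\begin{equation}\label{e:mean}
\norm{\langle x\rangle-x_t^\psi}\le M/(rm).
\end{equation}

Write $L_t^*$ and $x_t^*$ when $\psi=\psi^*$. By \eqref{e:tail}, outside an event of probability $Me^{-cm}$, the point $\check\theta_t$ is interior to $\KK$ and hence equals $x_t^*$. The contribution of this event is absorbed in the terms $r/m$ below.

Let $Y$ be a function of $(H_t,j_{t+1})$ with $0\le Y\le M$, and let $\E_\gamma$ denote expectation under $(\psi^*,\gamma)$. Since $g\le Z\gamma$, \eqref{e:mom} gives $\E[Y\norm{x_t^*-\theta}^2]\le(M/m)\E_\gamma Y$. The total variation distance between $g$ and $\gamma$ is at most $Mr$. Consequently,
\begin{equation}\label{e:Y}
\E[Y\norm{\check\theta_t-\theta}^2]\le M(\E Y+r)/m .
\end{equation}

\emph{Step 2: the routing block.} In this step all likelihoods use only the first $m_0$ responses, and sums run over $j\le m_0$. Note that $r^2\asymp\sqrt{\log m/m}$ under A4.

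Let $v_0=v_0(\theta)$ maximize $v\mapsto\E\{L^\psi(\theta+v)\mid\theta\}$. The gradient at zero has norm at most $M\sqrt{m\log m}$, because $\psi\in\Psi$. Hence $\norm{v_0}\le Mr^2$, and $U$ vanishes at $\theta+v_0$. By the definition of $v_0$,
$$\nabla L^\psi(\theta+v_0)=\sum_j\xi_ja_j,\qquad\nabla L^*(\theta)=\sum_j\xi_ja_j^* .$$
Put $\Phi(u)=L^*(\theta+u)-L^\psi(\theta+v_0+u)$. Translate the integral defining $p_{\psi^*}$ by $v_0$ and apply Jensen's inequality. This gives
$$\log(p_{\psi^*}/p_\psi)\ge\langle\Phi(x-\theta-v_0)\rangle-M\norm{v_0}/r .$$

We have $\E\norm{\nabla\Phi(0)}^2\le B\log m$ and
$$\norm{\nabla^2\Phi(u)}\le M(1+\norm u)\sum_j\norm{\psi_j-\psi_j^*}+Mm\norm{v_0}\le Mmr^2(1+\norm u).$$
Strong concavity gives $\norm{x^\psi-\theta-v_0}\le Mm^{-1}\norm{\sum_j\xi_ja_j}$. With \eqref{e:mom}, this shows that $u=x-\theta-v_0$ satisfies $\E\langle\norm u^2+\norm u^3\rangle\le M/m$. Taylor's theorem and the Cauchy--Schwarz inequality now give $\E\langle\Phi(u)\rangle\ge\E\Phi(0)-Mr^2$.

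The full divergence $\KL(\psi)$ is at least its routing-block counterpart, which is in turn at least $\E\log(p_{\psi^*}/p_\psi)$. Also, $\E\{\Phi(0)\mid\theta\}$ is a sum of Bernoulli divergences. Therefore
$$\KL(\psi)+Mr\ge c\,\E\min_v\sum_j\{\eta_j(\psi,\theta+v)-\eta_j(\psi^*,\theta)\}^2 .$$
The least squares minimizer $v_1(\theta)$ is an affine function of $\theta$. Its coefficients are $O(r^2)$, by \eqref{e:gram} and the definition of $\Psi$. Set $Tx=x+v_1(x)$, and define $\psi'$ for all $J$ items by $\eta_j(\psi',x)=\eta_j(\psi,Tx)$. Then $\norm{\psi_j'-\psi_j}\le Mr^2$, and the last display gives the second inequality in \eqref{e:i}. The first holds because $D_t=\norm{\psi_t'-\psi_t^*}^2$ for $t\le m_0$.

\emph{Step 3: predictive probabilities.} For $t>m_0$, let $q_t^\psi$ be the probability of $y_t=1$ given $(H_{t-1},j_t)$ under $(\psi,\gamma)$. By \eqref{e:mom} and \eqref{e:mean},
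$$q_t^\psi=f(\eta_{j_t}(\psi,x_{t-1}^\psi))+O(1/(rm)).$$
Compare both $q_t^\psi$ and $q_t^{\psi^*}$ with the true predictive probability. The chain rule for divergences and Pinsker's inequality give
$$\sum_{t>m_0}\E(q_t^\psi-q_t^{\psi^*})^2\le\KL(\psi)+\KL(\psi^*).$$
Put $x_t'=T^{-1}x_t^\psi$ and $w_t=f(\eta_{j_t}(\psi',x_{t-1}'))-f(\eta_{j_t}(\psi^*,\check\theta_{t-1}))$. Since $1/(r^2m)\le r^2$, we obtain
\begin{equation}\label{e:w}
\sum_{t>m_0}\E w_t^2\le M\{\KL(\psi)+r\}.
\end{equation}
The derivative $f'$ is bounded below on bounded sets, so
\begin{equation}\label{e:e}
e_t\le M\E w_t^2+M\E\norm{x_{t-1}'-\check\theta_{t-1}}^2 .
\end{equation}

\emph{Step 4: the recursion.} Write $\beta_s=a_{j_s}'-a_{j_s}^*$. The point $x_t'$ maximizes $L_t^\psi\circ T$, which is strongly concave with modulus $cm$ and equals $\ell_{[t]}(\psi',\cdot)$ near $\KK$. When $\check\theta_t$ is interior, $\nabla\ell_{[t]}(\psi^*,\check\theta_t)=0$. Subtracting the two score functions at $\check\theta_t$ gives
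$$\norm{x_t'-\check\theta_t}\le\frac Mm\Big\{\Big\Vert\sum_{s\le t}\xi_s\beta_s\Big\Vert+\sum_{s\le t}\norm{\beta_s}\norm{\check\theta_t-\theta}+\sum_{s\le t}|\delta_{j_s}(\theta)|\Big\}.$$
The first sum is a martingale, with second moment at most $\sum_{s\le t}V_s$. Apply the Cauchy--Schwarz inequality to the other two sums, and use \eqref{e:Y} with $Y=\norm{\beta_s}^2$. This gives
\begin{equation}\label{e:x}
\E\norm{x_t'-\check\theta_t}^2\le\frac Mm\Big\{r+\sum_{s\le t}\Big(D_s+\frac{V_s}m\Big)\Big\}.
\end{equation}
Since $\delta_{j_t}(\theta)=\delta_{j_t}(\check\theta_{t-1})+\beta_t^\top(\theta-\check\theta_{t-1})$, inequality \eqref{e:Y} at time $t-1$ gives \eqref{e:ii}. Substitute \eqref{e:i} and \eqref{e:ii} into \eqref{e:x}, and then into \eqref{e:e}. The result is \eqref{e:iii} with
$$z_t=M\E w_t^2+M\{\KL(\psi)+r\}/m .$$
The bound on $\sum_tz_t$ follows from \eqref{e:w}.
\end{proof}

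\subsection{Proofs of Theorems~\ref{t:up} and \ref{t:adj}}

Lemma~\ref{l:id} holds for every $\psi\in\Psi$, so it applies to $\psi=\tilde\psi$ for either estimator. Define
$$R'=\sum_j\frac{\pi_j}m\norm{a_j'-a_j^*},\qquad
\bar V=\frac1m\sum_{t=1}^mV_t=\sum_j\frac{\pi_j}m\norm{a_j'-a_j^*}^2 .$$
Then $R(\tilde A)\le R'+Mr^2$ and $(R')^2\le\bar V\le MR'$. We use the discrete Gronwall inequality: for at most $m$ nonnegative terms, $e_t\le z_t+(M/m)\sum_{s<t}e_s$ implies $\sum_te_t\le\exp(M)\sum_tz_t$.

For the CJMLE, \eqref{e:var} with $\psi=\psi^*$ and \eqref{e:GR} give $\KL(\tilde\psi)\le M(R'+r)$. The same bound holds for the AJMLE by Proposition~\ref{p:var}. Apply Gronwall's inequality to \eqref{e:iii}, with $z_t+M\bar V/m$ in place of $z_t$. Together with \eqref{e:i} and \eqref{e:ii}, this gives
$$\sum_{t=1}^mD_t\le M\{\KL(\tilde\psi)+r+\bar V\}\le M(R'+r).$$
On the other hand, grouping the terms by item,
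$$\sum_{t=1}^mD_t=\sum_j\pi_j\E\{\delta_j(\theta)^2\mid j\text{ is received}\}\ge\sum_j\pi_j\lambda_j\norm{a_j'-a_j^*}^2 .$$
By the Cauchy--Schwarz inequality,
$$(R')^2\le\bar\Lambda\sum_j\frac{\pi_j}m(1+m\lambda_j)\norm{a_j'-a_j^*}^2\le M\bar\Lambda(R'+r).$$
Hence $R'\le M(\bar\Lambda+r)$. When $K=1$, we have $\sigma_j^2=(a_j^*)^2\lambda_j$, so $\bar\Lambda\le M\Lambda$. With Theorem~\ref{t:low}, this proves Theorem~\ref{t:up} and the first part of Theorem~\ref{t:adj}.

Now assume A5, and let $b_t$ be the probability in its $t$th summand. Conditioning on $j_t$ gives $V_t/m\le e_t/\kappa+Mb_t/m$ for $t>m_0$. Insert this into \eqref{e:iii}. For the AJMLE, $\KL(\tilde\psi)\le Mr$, so Gronwall's inequality gives $\sum_te_t\le M(r+b)$. With \eqref{e:i}, it follows that $\bar V\le M(r+b)$. Therefore $R(\tilde A)\le M\sqrt{r+b}$. \qed

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{c:cat}]
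Let $m_0\le t_0\le m/2$, and suppose that the set $\mathcal T$ of items used after position $t_0$ is never used earlier. Then $s=\sum_{j\in\mathcal T}\pi_j/m\ge1/2$, and
$$\sum_{j\in\mathcal T}\pi_j\sigma_j^2\le\sum_{t>t_0}\E(\eta_t^*)^2\le C_1\log(m/t_0).$$
The Cauchy--Schwarz inequality gives $\Lambda\ge s^2/\{s+C_1\log(m/t_0)\}$. Take $t_0=m_0$ for (a) and (c), and $t_0=\lfloor m/2\rfloor$ for (b). In (c), $r\le(\log m)^{-5/4}=o(1/\log m)$. Theorem~\ref{t:low} gives all three claims.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:size}]
Let $a$ be the common loading. The design is targeted by \eqref{e:tail}, so
$$\E\sum_{s=1}^m|f'(\eta_s^*)-\tfrac14|\le m_0+M\log m=o(m).$$
Fix $u_0\in(0,1)$ and consider $t\ge u_0m$. When $\check\theta_t$ is interior, the mean value theorem gives $a(\check\theta_t-\theta)=\sum_{s\le t}\xi_s/(t\nu_t)$. Here $\nu_t$ is an average of values of $f'$, is bounded away from zero, and tends to $1/4$ in probability. Also $\E(\sum_{s\le t}\xi_s)^2=t/4+o(m)$, and Azuma's inequality supplies uniform integrability. Since $\eta_t^*=a(\theta-\check\theta_{t-1})+o(m^{-1/2})$, we get $t\,\E(\eta_t^*)^2\to4$, uniformly for $t\ge u_0m$.

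Let $\alpha(u)=2/(2-u)$. For an item used at position $t>m_0$, set $\psi_j=\alpha(t/m)\psi_j^*$, and leave the routing items unchanged. This satisfies \eqref{e:con} because $C\ge2C_0$. Positions $t<u_0m$ contribute $O(u_0^2)$ to $D(\psi)$. Letting $m\to\infty$ and then $u_0\to0$, we find
$$\tfrac14D(\psi)\to\int_0^1\frac{\{\alpha(u)-1\}^2}u\,du=1-\log2,\qquad
\Gamma(A)\to\log\int_0^1\alpha(u)^2\,du=\log2 .$$
Proposition~\ref{p:var} gives $\hat\Gamma\ge2\log2-1-o_P(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:sep}]
If $mh^2$ is bounded along a subsequence, the design is targeted along it. Corollary~\ref{c:cat}(a) then shows that the CJMLE is inconsistent.

Suppose that $h\ge L_0m^{-1/2}$ with $L_0\ge1$. Fix $t>m_0$ and a cube $\mathcal Q$ with center $x_0$. By \eqref{e:tail}, A4 and the Lipschitz property of $g$,
$$P(\check\theta_{t-1}\in\mathcal Q)\le M\int g(x)e^{-cm\,\mathrm{dist}(x,\mathcal Q)^2}dx\le Mh^K\{g(x_0)+h\}.$$
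The cubes with $g(x_0)<\sqrt h$ therefore have total probability at most $M\sqrt h$.

On any other cube, $g\ge g(x_0)/2$. Divide such a cube into $4^K$ equal subcubes. For large $L_0$, \eqref{e:tail} gives $\norm{\check\theta_{t-1}-\theta}<h/16$ with probability at least $1/2$ given $\theta$. Considering $\theta$ in the concentric cube of side $h/8$, we see that each subcube contains both $\theta$ and $\check\theta_{t-1}$ with probability at least $ch^Kg(x_0)$. This probability is at least $c$ conditionally on $\check\theta_{t-1}\in\mathcal Q$.

For any unit vector, there are two opposite corner subcubes whose projections on it are at least $h/2$ apart. Hence the conditional covariance matrices of both $\theta$ and $\check\theta_{t-1}$ are at least $ch^2I_K$.

It follows that A5 holds with $b\le M\sqrt h$, so the AJMLE is consistent by Theorem~\ref{t:adj}. Routing items have $\lambda_j=1$, so also $\bar\Lambda\le M\{(mh^2)^{-1}+\sqrt h\}$. By Theorem~\ref{t:up}, the CJMLE is consistent when $mh^2\to\infty$.
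\end{proof}

\end{document}
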